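\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Matching lower and upper bounds for sign constrained logistic and quantile regressions on well-conditioned designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koike and Tanoue derived oracle inequalities for logistic and quantile regressions whose only regularization is a sign constraint. We study how far these inequalities can be improved on a given design. We consider well-specified models with fixed, bounded and normalized covariates whose sparse eigenvalues of order $N$ are bounded from below, and we introduce a deterministic index $\Gamma$, a soft margin version of the positive eigenvalue constant. When $\Gamma$ is at most a small multiple of $\min\{N,\sqrt n\}$, it gives three quantities up to constant factors, with no logarithmic gap. First, at every signal, the estimator has a smaller total loss than the true parameter by an amount of order $\Gamma$. Second, the excess risk is of order $\Gamma/n$ if the non-zero coefficients are at least $\sqrt{\Gamma/n}$. Third, quantile regression selects of order $\Gamma$ variables on average if $p\ge\sqrt n$. Examples show that the positive eigenvalue constant does not determine these orders, and that the first result fails if $\sqrt n$ is replaced by anything of larger order.
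\end{abstract}

\section{Introduction}

When the signs of the coefficients are known, a regression with many more variables than observations can sometimes be fitted without a penalty. For non-negative least squares this was established by Meinshausen \cite{Mei} and by Slawski and Hein \cite{SH} under the \emph{positive eigenvalue condition}. It requires a hyperplane through the origin that has all the normalized covariates on one side, with a common margin $\tau$. Koike and Tanoue \cite{KT} extended the theory to convex losses. For logistic and quantile regressions with $n$ observations, $p$ variables and $s$ non-zero coefficients, they bound the excess risk by a multiple of
\begin{equation}\label{eq:KT}
\frac{1}{\tau^4\phi_*^2}\cdot\frac{s\log p}{n},
\end{equation}
where $\phi_*$ is a compatibility constant. This does not tell us what the estimator actually does on the design at hand, or whether it is sparse.

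Two-sided results are available mainly for least squares. With Gaussian errors the risk is described by a localized Gaussian width \cite{Cha}, or by the statistical dimension of a cone \cite{ALMT}, but these quantities still have to be evaluated. Explicit answers are known for Gaussian designs \cite{Han} and, in the sequence model, for $\ell_q$-ellipsoids, $\ell_1$-balls and isotonic regression \cite{Sha}. Slawski and Hein \cite{SH} found the distribution of the number of selected variables for the equicorrelated design. Bellec \cite{Bel} obtained design-specific lower bounds for the Lasso, and worst-case orders of the unconstrained logistic likelihood ratio are studied in \cite{CPZ}.

Our purpose is to give one explicit formula for all well-conditioned designs and for both losses treated in \cite{KT}. Let $a_1,\dots,a_p\in\R^n$ be the covariates scaled to unit length, and let $f^0\in\R^n$ be the true linear predictor. The formula is
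\[
\Gamma=\min\Big\{\|w\|_2^2+w^\top f^0+\sum_{j=1}^pe^{-(w^\top a_j)^2}\ :\ w^\top a_j\ge0\text{ for all }j\Big\}.
\]
Instead of demanding a common margin, it charges each variable according to its own margin. Suppose that the covariates are bounded, that the sparse eigenvalues of order $N$ are bounded from below, and that $\Gamma$ is at most a small multiple of $\min\{N,\sqrt n\}$. We show that the total loss of the estimator is below that of the true parameter by an amount of order $\Gamma$. Under a condition on the smallest coefficient, the excess risk is of order $\Gamma/n$. For quantile regression with $p\ge\sqrt n$, the expected number of selected variables is of order $\Gamma$. On an equicorrelated design, for instance, the true order of the risk is $(s+\tau^{-2})\log p/n$ in place of \eqref{eq:KT}; the precise conditions are in Example \ref{ex:equi}.

The main work is in the lower bound. We average a dual solution over the responses to obtain a deterministic vector $w$. We then show that, if the estimator overfits by at most $d$, the $j$-th smallest margin of $w$ must grow like $\sqrt{\log(j/d)}$. An averaged conic projection was used earlier, for Gaussian testing problems, in \cite{WWG}. Other borrowed ideas are credited where they appear.

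Section \ref{sec:setting} describes the models. Section \ref{sec:main} contains the main results and their proofs. Section \ref{sec:pe} compares them with the positive eigenvalue condition, and Section \ref{sec:designs} evaluates $\Gamma$ on explicit designs.

\subsection{Notation}

We write $\|x\|_q$ for the $\ell_q$-norm and $\|x\|_0$ for the number of non-zero entries of $x$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $x\succeq0$ means that all entries are non-negative. A function of the covariates is identified with the vector of its $n$ values, and $\|f\|=\|f\|_2/\sqrt n$. The vectors $\varepsilon$ and $\zeta$ in $\R^n$ consist of independent symmetric signs and of independent standard normal variables, respectively.

The letters $c,C$, with or without subscripts, denote positive constants that depend only on the constants $K_0,\gamma,M,K_X,\phi$ introduced below. Those without subscripts may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$.

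\section{Setting}\label{sec:setting}

Let $n,p\ge2$, let $\psi_1,\dots,\psi_p\in\R^n$ be fixed, and put $f_\beta=\sum_j\beta_j\psi_j$. The target is $f^0=f_{\beta^*}$ with $\beta^*\succeq0$. Its support is $S=\{j:\beta^*_j>0\}$, which may be empty, and $s=|S|$. The responses are independent and follow one of the two models of Section 4 of \cite{KT}.
\begin{itemize}
\item[(L)] \emph{Logistic regression.} $Y_i\in\{0,1\}$ and $P(Y_i=1)=G(f_i^0)$, where $G(a)=1/(1+e^{-a})$ and $\|f^0\|_\infty\le K_0$. The loss is $\ell(a,y)=\log(1+e^a)-ya$, and we set $\xi_i=G(f_i^0)-Y_i$.
\item[(Q)] \emph{Quantile regression.} $Y_i=f_i^0+e_i$ and $P(e_i\le0)=\gamma\in(0,1)$. Each $e_i$ has a density that is at most $M$ on $\R$ and at least $1/M$ on $[-1,1]$. The loss is $\ell(a,y)=\gamma(y-a)_++(1-\gamma)(a-y)_+$, and we set $\xi_i=1_{\{e_i\le0\}}-\gamma$.
\end{itemize}
The upper bound on the density is not assumed in \cite{KT}. Some condition of this kind is needed for a lower bound on the error.

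Define
\[
T=\{f_\beta-f^0:\beta\succeq0\},\qquad
\cL(g)=\sum_{i=1}^n\{\ell(f_i^0+g_i,Y_i)-\ell(f_i^0,Y_i)\},\qquad R(g)=E\cL(g).
\]
The set $T$ is closed and convex and contains $0$. A sign constrained estimator $\hat\beta$ minimizes $\cL(f_\beta-f^0)$ over $\beta\succeq0$. We write $\hat f=f_{\hat\beta}$ and $\hat g=\hat f-f^0$, so that the excess risk is $\cE(\hat f)=R(\hat g)/n$. The amount of overfitting is
\[
\Delta=-\inf_{g\in T}\cL(g)\ge0 .
\]
It is defined even if no minimizer exists. In model (L), $2\Delta$ is the likelihood ratio statistic at the true parameter.

Let $H(a)=a^2/2$ for $|a|\le1$ and $H(a)=|a|-1/2$ otherwise. For a vector $g$, put $H(g)=\sum_iH(g_i)$ and $B(g)=\cL(g)-\xi^\top g$.

\begin{lemma}\label{lem:model}
There is $\kappa\ge2$, depending only on $K_0$ or on $(\gamma,M)$, with the following properties. The $\xi_i$ are independent and centered, and each takes two values, one in $[1/\kappa,1]$ and one in $[-1,-1/\kappa]$. Moreover, for every $g\in\R^n$,
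\begin{equation}\label{eq:model}
B(g)\ge0,\qquad R(g)\ge H(g)/\kappa,\qquad E[e^{B(g)}\mid\xi]\le e^{\kappa H(g)}.
\end{equation}
\end{lemma}

\begin{proof}
The claim on $\xi$ is immediate, and it gives $R=EB$. We have $B(g)=\sum_iB_i(g_i)$, where
\[
B_i(a)=\int_0^a\{G(f_i^0+t)-G(f_i^0)\}\,dt\ \text{ in (L)},\qquad
B_i(a)=\int_0^a\{1_{\{e_i\le t\}}-1_{\{e_i\le0\}}\}\,dt\ \text{ in (Q)}.
\]
So $B_i\ge0$. The function $EB_i$ is convex, vanishes at $0$ together with its derivative, and has second derivative at least $G'(K_0+1)$ or $1/M$ a.e.\ on $[-1,1]$. This gives the second inequality.

In (L), the third follows from $B_i\le H$. In (Q), the $B_i$ are independent given $\xi$, and $B_i(a)\le|a|1_{\{|e_i|\le|a|\}}$. For $|a|>1$ this is at most $2H(a)$. For $|a|\le1$,
\[
E[e^{B_i(a)}\mid\xi]\le1+(e^{|a|}-1)\frac{M|a|}{\min\{\gamma,1-\gamma\}}\le\exp\Big(\frac{4M\,H(a)}{\min\{\gamma,1-\gamma\}}\Big).\qedhere
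\]
\end{proof}

For every convex Lipschitz function $F$ on $\R^n$ we have
\begin{equation}\label{eq:order}
EF(\varepsilon/\kappa)\le EF(\xi)\le EF(\varepsilon)\le EF(\sqrt{\pi/2}\,\zeta).
\end{equation}
The first two inequalities follow one coordinate at a time, because a convex function lies below its chords. The last is Jensen's inequality, and it also holds for $e^F$ in place of $F$.

We shall use the following known results.
\begin{itemize}
\item[(T1)] \emph{Concentration} \cite[Theorems 5.5 and 7.12]{BLM}. If $F$ is $\Lambda$-Lipschitz, then $Ee^{t(F(\zeta)-EF(\zeta))}\le e^{t^2\Lambda^2/2}$ for all real $t$. If $F$ is also convex, Talagrand's inequality gives $E\exp\{(F(\xi)-EF(\xi))^2/(C\Lambda^2)\}\le2$ with a universal $C$.
\item[(T2)] \emph{Sudakov minoration for signs} \cite[Section 5.3]{Tal}. If $t_1,\dots,t_m\in\R^n$, $m\ge2$, satisfy $\|t_l-t_{l'}\|_2\ge a$ for $l\ne l'$ and $\|t_l\|_\infty\le b$, then $E\max_lt_l^\top\varepsilon\ge c\min\{a\sqrt{\log m},a^2/b\}$ with a universal $c$.
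\item[(T3)] \emph{\v Sid\'ak's inequality} \cite{Sid}. For finitely many $v_j\in\R^n$ and $x_j\ge0$, we have $P(|v_j^\top\zeta|\le x_j\text{ for all }j)\ge\prod_jP(|v_j^\top\zeta|\le x_j)$.
\item[(T4)] \emph{Symmetrization and contraction} \cite[Lemma 6.3 and Theorem 4.12]{LT}. Since $\ell(\cdot,y)$ is $1$-Lipschitz, $E\Phi(\sup_{g\in T'}|\cL(g)-R(g)|)\le E\Phi(4\sup_{g\in T'}|\varepsilon^\top g|)$ for every bounded $T'\subset\R^n$ and every convex increasing $\Phi\ge0$.
\end{itemize}

\section{Main results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Bounded covariates]\label{as:bdd}
$\|\psi_j\|=1$ and $\|\psi_j\|_\infty\le K_X$ for all $j$.
\end{assumption}

\begin{assumption}[Sparse eigenvalues]\label{as:se}
There are $\phi\in(0,1]$ and a positive integer $N\le n/(\log(8n)\log p)$ such that $\|f_\delta\|\ge\phi\|\delta\|_2$ whenever $\|\delta\|_0\le N$.
\end{assumption}

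The cap on $N$ only limits the range of the results, since $N$ can be decreased. No upper bound on the eigenvalues is imposed, so strong common factors are allowed. Assumption \ref{as:se} concerns all supports of size $N$, and it is not implied by the conditions of \cite{KT}, which are tied to $S$.

Put $a_j=\psi_j/\sqrt n$, and let $A$ be the matrix with these columns. The \emph{margins} of $w\in\R^n$ are the numbers $m_j=w^\top a_j$. Let $K^*$ be the cone of vectors whose margins are all non-negative.

\begin{definition}[Soft margin index]
For $w\in K^*$ let $Q(w)=\|w\|_2^2+w^\top f^0+\sum_je^{-m_j^2}$. We set
\[
\Gamma=\min_{w\in K^*}Q(w),\qquad \Gamma_S=\min\{Q(w):w\in K^*,\ m_j=0\text{ for }j\in S\}.
\]
\end{definition}

All three terms of $Q$ are non-negative, because $w^\top f^0=\sqrt n\sum_j\beta_j^*m_j$. The index $\Gamma_S$ depends on $\beta^*$ only through $S$. Since $m_j^2\le\|w\|_2^2$ and $x+pe^{-x}\ge1+\log p$,
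\begin{equation}\label{eq:logp}
1+\log p\le\Gamma\le\Gamma_S .
\end{equation}
We also use the hard margin constant
\[
\tau_S=\min\{\|f_\delta\|:\delta_{S^c}\succeq0,\ \|\delta\|_1=1\}.
\]
Thus $\tau_\emptyset$ is the best constant in the positive eigenvalue condition.

\begin{rmk}
If $e^{-m_j^2}$ is replaced by $e^{-(1+m_j)^2}$, we get a convex function $\tilde Q$ on $K^*$ with $\tilde Q(w)\le Q(w)$ and $Q(\sqrt2w)\le e^2\tilde Q(w)$. So, within a factor $e^2$, both indices are values of explicit convex programs.
\end{rmk}

\subsection{Lower bounds}

The first result places no restriction on the size of $\Gamma$.

\begin{theorem}\label{thm:lower}
Consider model (L) or (Q) under Assumptions \ref{as:bdd}--\ref{as:se}, and let $D=\min\{\Gamma,N\}$. There is $c>0$ such that
\[
P(\Delta>cD)\ge1-2e^{-cD}.
\]
Moreover, with probability at least $1-2e^{-cD}-2/p$, every sign constrained estimator satisfies $\|\hat\beta-\beta^*\|_1\ge cD/\sqrt{n\log p}$.
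\end{theorem}

\begin{rmk}
This is a bound for each design and each signal. It involves no supremum over a parameter class, so it cannot be read off from a minimax lower bound.
\end{rmk}

The proof rests on the following lemma.

\begin{lemma}\label{lem:margin}
Suppose that Assumptions \ref{as:bdd}--\ref{as:se} hold and $1\le d\le N/4$. Let $\Omega$ be an event with $P(\Omega)\ge e^{-d}$. Let $U$ be a random vector that satisfies, on $\Omega$,
\[
U\in K^*,\qquad \|U-\xi\|_2^2\le d,\qquad U^\top f^0\le d .
\]
Then $\Gamma\le Cd$.
\end{lemma}

\begin{proof}
If $F$ is convex and $\Lambda$-Lipschitz, then by (T1) the conditional expectation of $\exp\{(F(\xi)-EF(\xi))^2/(C\Lambda^2)\}$ given $\Omega$ is at most $2e^d$. Jensen's inequality yields
\begin{equation}\label{eq:cond}
|E[F(\xi)\mid\Omega]-EF(\xi)|\le C\Lambda\sqrt d .
\end{equation}
Set $w=E[U\mid\Omega]$. Then $w\in K^*$ and $w^\top f^0\le d$. Applying \eqref{eq:cond} to linear functions gives $\|E[\xi\mid\Omega]\|_2\le C\sqrt d$, and hence $\|w\|_2^2\le Cd$.

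Relabel the variables so that the margins of $w$ satisfy $m_1\le\dots\le m_p$. Let $k=\lceil d\rceil$, so that $2k\le N$. We claim that, for every integer $q\ge256$ with $kq\le p$,
\begin{equation}\label{eq:growth}
m_{kq}\ge c_1\sqrt{\log q}-C_1 .
\end{equation}

\emph{Step 1: a packing.} Split the first $kq$ columns of $A$ into $k$ groups $\{a_{l,1},\dots,a_{l,q}\}$, and let $\bar a_l$ be the mean of group $l$. For $x\in\{1,\dots,q\}^k$ put
\[
t_x=\sum_{l=1}^k(\bar a_l-a_{l,x_l}).
\]
If $x$ is uniformly distributed, the summands are independent and centered, so $E\|t_x\|_2^2\le k$. Each coordinate of a summand lies in an interval of length $2K_X/\sqrt n$. By Markov's and Hoeffding's inequalities, each of the two bounds
\begin{equation}\label{eq:good}
\|t_x\|_2\le2\sqrt k,\qquad \|t_x\|_\infty\le b:=K_X\sqrt{2k\log(8n)/n}
\end{equation}
fails with probability at most $1/4$. So at least $q^k/2$ points $x$ satisfy both.

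Among these points choose a maximal set $\mathcal X$ with pairwise Hamming distances at least $k/2$. A Hamming ball of radius $k/2$ has at most $2^kq^{k/2}$ points, so
\[
|\mathcal X|\ge q^{k/2}/2^{k+1}\ge q^{k/4}.
\]
For distinct $x,x'\in\mathcal X$, the vector $t_x-t_{x'}$ is a combination of between $k$ and $2k$ columns of $A$ with coefficients $\pm1$. Assumption \ref{as:se} gives $\|t_x-t_{x'}\|_2\ge\phi\sqrt k$, and the cap on $N$ gives $b\le K_X/\sqrt{\log q}$. Let $F(y)=\max_{x\in\mathcal X}t_x^\top y$. By \eqref{eq:order} and (T2),
\[
EF(\xi)\ge c\min\Big\{\frac{\phi k\sqrt{\log q}}{2},\ \frac{\phi^2k\sqrt{\log q}}{K_X}\Big\}=c_1k\sqrt{\log q}.
\]
The function $F$ is convex and $2\sqrt k$-Lipschitz. Hence \eqref{eq:cond} implies
\begin{equation}\label{eq:Flow}
E[F(\xi)\mid\Omega]\ge c_1k\sqrt{\log q}-Ck .
\end{equation}

\emph{Step 2: dual feasibility.} On $\Omega$ we have $a_j^\top U\ge0$ for every $j$. Therefore, for all $x\in\mathcal X$,
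\[
t_x^\top\xi=t_x^\top U+t_x^\top(\xi-U)\le\sum_{l=1}^k\bar a_l^\top U+2\sqrt{kd}.
\]
The right side does not depend on $x$ and is affine in $U$. Since $\bar a_l^\top w\le m_{kq}$, we obtain $E[F(\xi)\mid\Omega]\le km_{kq}+2k$. Together with \eqref{eq:Flow}, this proves \eqref{eq:growth}.

\emph{Step 3: summation.} Choose an integer $q_0\ge256$ with $c_1\sqrt{\log q_0}\ge2C_1$. For $q_0k\le j\le p$, apply \eqref{eq:growth} with $q=\lfloor j/k\rfloor\ge\sqrt{j/k}$. This gives $m_j\ge(c_1/3)\sqrt{\log(j/k)}$. For these $j$, the squared margins of $w'=5w/c_1$ are at least $2\log(j/k)$. Consequently
\[
\Gamma\le Q(w')\le Cd+q_0k+\sum_{j>k}(k/j)^2\le Cd.\qedhere
\]
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{thm:lower}]
The function $g\mapsto\xi^\top g+\kappa H(g)$ is convex and differentiable. It is coercive, because $\kappa\ge2$ and $|\xi_i|\le1$. Let $g^\circ$ be a minimizer over $T$, chosen as a function of $\xi$, and define $U_i=\xi_i+\kappa H'(g_i^\circ)$.

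Optimality gives $U^\top(g-g^\circ)\ge0$ for all $g\in T$. Taking $g=g^\circ+\psi_j$ shows that $U\in K^*$. Taking $g=-f^0$ shows that $0\le U^\top f^0\le-U^\top g^\circ$. Since $aH'(a)-H(a)=H'(a)^2/2$,
\begin{equation}\label{eq:dual}
-\xi^\top g^\circ-\kappa H(g^\circ)=-U^\top g^\circ+\frac{\|U-\xi\|_2^2}{2\kappa}\ge U^\top f^0+\frac{\|U-\xi\|_2^2}{2\kappa}.
\end{equation}

Let $t=cD$, and suppose that $P(\Delta\le t)>2e^{-t}$. Then $t>\log2$. By \eqref{eq:model} and Markov's inequality conditionally on $\xi$, the event
\[
\Omega=\{\Delta\le t\}\cap\{B(g^\circ)\le\kappa H(g^\circ)+t\}
\]
has probability at least $e^{-t}$. On $\Omega$ the left side of \eqref{eq:dual} is at most $-\cL(g^\circ)+t\le2t$. So, if $c\le1/(16\kappa)$, Lemma \ref{lem:margin} applies with $d=4\kappa t$. It gives $\Gamma\le4\kappa Cc\,\Gamma$, where $C$ does not depend on $c$. This is impossible for small $c$, which proves the first claim.

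Each $\xi_i$ ranges over an interval of length one. By Hoeffding's inequality, $\max_j|\xi^\top a_j|\le\sqrt{\log p}$ with probability at least $1-2/p$. On that event $B\ge0$ implies
\[
\Delta\le-\xi^\top\hat g\le\sqrt{n\log p}\,\|\hat\beta-\beta^*\|_1 .
\]
The second claim follows.
\end{proof}

\subsection{Matching oracle inequalities}

We next show that the lower bound for $\Delta$ is attained. The results hold in the range
\begin{equation}\label{eq:range}
\Gamma\le c_0N\qquad\text{and}\qquad\Gamma\le c_0\max\{\sqrt n,\ n\tau_S^2\}.
\end{equation}

\begin{theorem}\label{thm:upper}
Consider model (L) or (Q) under Assumptions \ref{as:bdd}--\ref{as:se}. There are $c_0,c,C>0$ such that, under \eqref{eq:range}, the following holds with probability at least $1-5e^{-c\Gamma}$. A sign constrained estimator exists, and every such estimator satisfies
\begin{gather}
c\Gamma\le\Delta\le C\Gamma,\qquad \frac{c\,\Gamma^2}{n\Gamma_S}\le\cE(\hat f)\le\frac{C\Gamma}{n},\label{eq:main}\\
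\|\hat\beta-\beta^*\|_q^q\le C\Gamma n^{-q/2}\quad\text{for all }q\in[1,2].\label{eq:lq}
\end{gather}
If in addition $\beta_j^*\ge\sqrt{\Gamma/n}$ for all $j\in S$, then $\Gamma_S\le C\Gamma$, and so $\cE(\hat f)\asymp\Gamma/n\asymp\Gamma_S/n$ on the same event.
\end{theorem}

\begin{rmk}
By \eqref{eq:logp}, the probability is at least $1-5p^{-c}$. The bounds on $\Delta$ require neither sparsity nor a minimal signal size. The condition in the last sentence is void when $\beta^*=0$.
\end{rmk}

\begin{rmk}
The order $\sqrt n$ in \eqref{eq:range} cannot be enlarged; see Section \ref{sec:rare}. Assumption \ref{as:se} cannot simply be dropped either. If all $p$ columns equal $(1,\dots,1)^\top$, then $\Gamma\ge\log p$, while $\Delta$ does not depend on $p$.
\end{rmk}

We need one more lemma. Part (a) combines the use of \v Sid\'ak's inequality in \cite{Glu} with the method of bounding a width by a distance to a dual set \cite{CRPW}. Part (b) is Maurey's sampling argument, as in the transfer principle of \cite{Oli}.

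\begin{lemma}\label{lem:upper}
Suppose that Assumptions \ref{as:bdd}--\ref{as:se} hold. Let $w\in K^*$ and $Q=Q(w)$.
\begin{itemize}
\item[(a)] For every $r>0$, $E\sup\{|\zeta^\top g|:g\in T,\ \|g\|_2\le r\}\le6r\sqrt Q+4w^\top f^0$.
\item[(b)] If $k\ge1$ is an integer and $|J|+k\le N$, then $\phi\|b_J\|_2\le\|Ab\|_2+\|b_{J^c}\|_1/\sqrt k$ for all $b\in\R^p$.
\item[(c)] If $5Q\le N$ and $\beta^*+\delta\succeq0$, then $\sqrt n\|\delta\|_1\le C(\sqrt Q\,\|f_\delta\|_2+w^\top f^0)$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\beta^*+\delta\succeq0$, then $|\delta_j|\le\delta_j+2\beta_j^*$. Hence
\begin{equation}\label{eq:weighted}
\sqrt n\sum_j|\delta_j|m_j\le w^\top f_\delta+2w^\top f^0\le\sqrt Q\,\|f_\delta\|_2+2w^\top f^0=:y .
\end{equation}
Let $J_0=\{j:m_j<1\}$, and note that $|J_0|\le eQ$.

(a) Let $\Pi$ be the orthogonal projection onto the span of $\{a_j:j\in J_0\}$, and let $v_j=a_j-\Pi a_j$. Put
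\[
\mathcal P=\{z:|z^\top v_j|\le2m_j\text{ for all }j\}.
\]
We have $\|v_j\|_2\le1$ for all $j$, and $v_j=0$ for $j\in J_0$. So (T3) gives
\[
P(\zeta\in\mathcal P)\ge\prod_{j\notin J_0}(1-e^{-2m_j^2})\ge\exp\Big(-2\sum_{j\notin J_0}e^{-2m_j^2}\Big)\ge e^{-Q}.
\]
Let $z$ be the point of $\mathcal P$ nearest to $\zeta$. The distance $\|\zeta-z\|_2$ is a $1$-Lipschitz function of $\zeta$ that vanishes with probability at least $e^{-Q}$. By the lower tail bound from (T1), its mean is at most $\sqrt{2Q}$.

For $g=f_\delta\in T$, write
\[
\zeta^\top g=(\Pi\zeta)^\top g+(\zeta-z)^\top(g-\Pi g)+\sqrt n\sum_j\delta_j\,z^\top v_j .
\]
By \eqref{eq:weighted}, the last term is at most $2y$ in absolute value. The expected supremum is therefore at most $r(\sqrt{eQ}+\sqrt{2Q}+2\sqrt Q)+4w^\top f^0$.

(b) We may assume $b_{J^c}\ne0$. Draw $j\in J^c$ with probability proportional to $|b_j|$, and form the vector whose only non-zero entry is $\operatorname{sign}(b_j)\|b_{J^c}\|_1$, in position $j$. Let $\tilde b$ be $b_J$ plus the average of $k$ independent such vectors. Then $E\tilde b=b$ and $\|\tilde b\|_0\le N$. Thus
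\[
\phi^2\|b_J\|_2^2\le E\|A\tilde b\|_2^2\le\|Ab\|_2^2+\|b_{J^c}\|_1^2/k .
\]

(c) Let $b=\sqrt n\,\delta$, so that $Ab=f_\delta$. By \eqref{eq:weighted}, $\|b_{J_0^c}\|_1\le y$. Part (b) with $J=J_0$ and $k=\lceil Q\rceil$ gives
\[
\|b_{J_0}\|_1\le\sqrt{eQ}\,(\|f_\delta\|_2+y/\sqrt Q)/\phi\le2\sqrt e\,y/\phi.\qedhere
\]
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{thm:upper}]
Let $x=C_0\Gamma$, $r=\sqrt{2\kappa x}$ and $T_x=\{g\in T:R(g)\le x\}$. We first choose $C_0\ge2304\kappa$ so large that $6(6r\sqrt\Gamma+4\Gamma)\le x/2$. We then choose $c_0\le1/5$ sufficiently small.

\emph{Step 1: localization.} We claim that
\begin{equation}\label{eq:local}
\|g\|_\infty<1/2\quad\text{and}\quad\|g\|_2^2\le2\kappa R(g)\le r^2\qquad\text{for all }g\in T_x .
\end{equation}
By \eqref{eq:model}, the second assertion holds whenever $\|g\|_\infty\le1$. If the first fails, the convex set $T_x$ contains some $g=f_\delta$ with $\beta^*+\delta\succeq0$ and $\|g\|_\infty=1/2$. For this $g$ we have $\|g\|_2\le r$. Lemma \ref{lem:upper}(c), applied to the minimizer of $Q$, and the definition of $\tau_S$ give
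\[
\frac12\le K_X\|\delta\|_1\le K_X\min\Big\{\frac{C(r\sqrt\Gamma+\Gamma)}{\sqrt n},\ \frac{r}{\sqrt n\,\tau_S}\Big\}.
\]
By \eqref{eq:range}, the right side is at most $C\sqrt{C_0c_0}$. This is a contradiction for small $c_0$.

\emph{Step 2: upper bounds.} Let $Z=\sup_{g\in T_x}|\cL(g)-R(g)|$ and $V=\sup_{g\in T_x}|\zeta^\top g|$. Lemma \ref{lem:upper}(a) gives $6EV\le x/2$, and $V$ is an $r$-Lipschitz function of $\zeta$. By (T4), \eqref{eq:order} and (T1), for $t>0$,
\[
Ee^{tZ}\le Ee^{6tV}\le\exp(tx/2+36\kappa t^2x).
\]
Taking $t=1/(144\kappa)$, we see that the event $\Omega_0=\{Z<x\}$ satisfies
\begin{equation}\label{eq:omega0}
P(\Omega_0^c)\le e^{-x/(576\kappa)}\le e^{-4\Gamma}.
\end{equation}

We now use the convexity argument of \cite{vdG,KT}. Suppose that $\Omega_0$ occurs, and that $g\in T$ has $R(g)\ge x$. Choose $\theta\in(0,1]$ with $R(\theta g)=x$. Then $\theta\cL(g)\ge\cL(\theta g)\ge x-Z>0$, whereas $\cL(0)=0$. So minimizers exist, and they all lie in the compact set $T_x$. Each of them satisfies
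\[
R(\hat g)+\Delta=R(\hat g)-\cL(\hat g)\le Z<C_0\Gamma .
\]
This proves both upper bounds in \eqref{eq:main}.

Put $b=\sqrt n(\hat\beta-\beta^*)$. Lemma \ref{lem:upper}(c) gives $\|b\|_1\le C\Gamma$. Let $J$ index the $k=\lceil\Gamma\rceil$ largest $|b_j|$. Then $\|b_{J^c}\|_2\le\|b\|_1/\sqrt k$, and Lemma \ref{lem:upper}(b) yields $\|b\|_2^2\le C\Gamma$. Since $\|b\|_q^q\le\|b\|_1+\|b\|_2^2$, we obtain \eqref{eq:lq}.

\emph{Step 3: lower bounds.} The bound $\Delta\ge c\Gamma$ is Theorem \ref{thm:lower}. For the excess risk, consider the convex $1$-Lipschitz function
\[
W(y)=\sup\{|y^\top g|/\|g\|_2:g\in T,\ g\ne0\}.
\]
Apply Lemma \ref{lem:upper}(a) to a vector $w$ attaining $\Gamma_S$, for which $w^\top f^0=0$. Divide by the radius and let it decrease to $0$. Since $T$ is convex and contains $0$, monotone convergence gives $EW(\zeta)\le6\sqrt{\Gamma_S}$.

By \eqref{eq:order} and (T1), $W(\xi)\le C\sqrt{\Gamma_S}$ with probability at least $1-2e^{-\Gamma_S}$. On the intersection of this event with $\Omega_0$ and $\{\Delta\ge c\Gamma\}$, \eqref{eq:local} implies
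\[
c\Gamma\le\Delta\le-\xi^\top\hat g\le W(\xi)\|\hat g\|_2\le C\sqrt{\Gamma_SR(\hat g)} .
\]
This completes the proof of \eqref{eq:main}.

\emph{Step 4: comparison of the indices.} Suppose that $\beta^*_j\ge\sqrt{\Gamma/n}$ on $S$, and let $w$ attain $\Gamma$. We cancel its margins on $S$ with a dual vector of the type used in \cite{CT}.

From $w^\top f^0\le\Gamma$ we get $\sum_{j\in S}m_j\le\sqrt\Gamma$. So $J=S\cup\{j:m_j<1\}$ has at most $e\Gamma+\sqrt\Gamma\le4\Gamma$ elements. Let $u_j=m_j1_{\{j\in S\}}$, so that $\|u\|_2\le\sqrt\Gamma$. For small $c_0$ we may apply Lemma \ref{lem:upper}(b) with $k=\lceil4\Gamma/\phi^2\rceil$. It gives
\[
u^\top b\le(\sqrt\Gamma/\phi)\|Ab\|_2+\tfrac12\|b_{J^c}\|_1\qquad\text{for all }b\in\R^p .
\]
The right side is the support function of the compact convex set
\[
\{A^\top z+v:\|z\|_2\le\sqrt\Gamma/\phi,\ v_J=0,\ \|v\|_\infty\le1/2\},
\]
so $u=A^\top z+v$ for some such $z$ and $v$. The margins of $2(w-z)$ are $0$ on $S$ and $2m_j$ on $J\setminus S$. Outside $J$ they are at least $2m_j-1\ge m_j$. Therefore $\Gamma_S\le4(1+1/\phi)^2\Gamma+s+\Gamma\le C\Gamma$.
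\end{proof}

\subsection{The number of selected variables}

A motivation for sign constraints in \cite{KT} is that they produce sparse estimates. We now determine how sparse these are for quantile regression. The minimizer need not be unique, so we take the lexicographically smallest one.

\begin{theorem}\label{thm:support}
Consider model (Q) under the assumptions of Theorem \ref{thm:upper}, including \eqref{eq:range}, and suppose that $p\ge\sqrt n$. Then the lexicographically smallest sign constrained estimator satisfies
\[
c\Gamma\le1+E\|\hat\beta\|_0\le C\Gamma .
\]
\end{theorem}

\begin{rmk}
No minimal signal size is required. Expressing model size as the divergence of the fit is a known device; see \cite{MW} and, for quantile regression, \cite{LZ}. Here we integrate by parts against $\xi_i$ rather than against the score of the error density. For this reason the density need not be smooth.
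\end{rmk}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{thm:support}]
\emph{Step 1: the linear program.} The estimator minimizes $\sum_i\{\gamma u_i^++(1-\gamma)u_i^-\}$ over $(\beta,u^+,u^-)\succeq0$, subject to $f_\beta+u^+-u^-=Y$. At an optimum, $u^\pm$ are determined by $\beta$. So minimizing the objective, then $\beta_1$, then $\beta_2$, and so on, selects a unique point, and this point is a vertex.

The feasible directions at a point depend only on which variables vanish there. Consequently, any non-negative $(\beta,u^+,u^-)$ whose support is contained in that of a selected point is itself selected, for its own right side.

For $Y$ outside a finite union of hyperplanes, the selected vertex has exactly $n$ positive variables, and they form a basis. By the preceding observation, the solution is linear in $Y$ on the closed cone where this basis is feasible. Finitely many such cones cover $\R^n$. Hence $\hat g$ is a Lipschitz function of $(e_1,\dots,e_n)$.

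Such a basis contains $n-\|\hat\beta\|_0$ residual variables, with distinct indices $i$. For these indices the residual is non-zero and $\partial\hat g_i/\partial e_i=0$. For the other $\|\hat\beta\|_0$ indices, $\hat g_i=e_i$ in a neighborhood of $Y$.

\emph{Step 2: integration by parts.} Let $h_i$ be $\hat g_i$ truncated to $[-1/2,1/2]$. By Step 1, almost everywhere,
\[
\frac{\partial h_i}{\partial e_i}=I_i:=1_{\{\hat g_i=e_i,\ |e_i|<1/2\}} .
\]
Fix the other errors and regard $h_i$ as a function of $e_i$. Since $E\xi_i=0$, Fubini's theorem gives
\[
-E[\xi_ih_i(e_i)]=\int h_i'(t)k_i(t)\,dt,\qquad
k_i(t)=\begin{cases}\gamma P(e_i>t),&t>0,\\ (1-\gamma)P(e_i\le t),&t\le0.\end{cases}
\]
On $(-1/2,1/2)$ we have $\min\{\gamma,1-\gamma\}/(2M)\le k_i\le1$, and the density of $e_i$ lies in $[1/M,M]$. As $h_i'$ is non-negative and vanishes outside this interval, $-E[\xi_ih_i]\asymp EI_i$. Summing over $i$ gives
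\begin{equation}\label{eq:df}
E\sum_iI_i\asymp-E[\xi^\top h].
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:logp}, \eqref{eq:omega0} and $p\ge\sqrt n$, we have $P(\Omega_0^c)\le n^{-2}$. Both $\|\hat\beta\|_0$ and $|\xi^\top h|$ are at most $n$, so $\Omega_0^c$ contributes at most $1$ to their expectations.

We always have $\sum_iI_i\le\|\hat\beta\|_0$ almost surely. On $\Omega_0$, \eqref{eq:local} shows that equality holds and that $h=\hat g$. Hence, on $\Omega_0$,
\[
\Delta\le-\xi^\top h\le\sup_{g\in T_x}|\xi^\top g| .
\]
By \eqref{eq:order}, the supremum has expectation at most $\sqrt{\pi/2}\,EV\le C\Gamma$. By Theorem \ref{thm:lower}, $E[\Delta1_{\Omega_0}]\ge c\Gamma(1-3e^{-c\Gamma})\ge c\Gamma-3$. Substituting these bounds in \eqref{eq:df} proves the theorem.
\end{proof}

\section{Application to the positive eigenvalue condition}\label{sec:pe}

We now compare the index with the hard margin constants. The upper bound in the next theorem uses the separating hyperplane of \cite{SH}.

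\begin{theorem}\label{thm:pe}
Under Assumptions \ref{as:bdd}--\ref{as:se},
\[
c\min\{N,\tau_S^{-2}\}\le\Gamma_S\le(2+\log p)\,\tau_S^{-2}.
\]
Suppose also that $s\ge1$, that $\tau_\emptyset\ge\tau>0$, and that the compatibility condition of \cite{KT} holds, namely $s\|f_\delta\|^2\ge\phi_*^2\|\delta_S\|_1^2$ whenever $\|\delta_{S^c}\|_1\le3\tau^{-2}\|\delta_S\|_1$. Then $\tau_S^{-2}\le9s/(\tau\phi_*)^2$.
\end{theorem}

\begin{rmk}
Under these conditions $\Gamma\le Cs\log p/(\tau\phi_*)^2$, so the risk bound in \eqref{eq:main} is never of larger order than \eqref{eq:KT}. The second condition in \eqref{eq:range} then holds if $s^2\log p\le cn(\tau\phi_*)^4$. Up to a constant, this follows from the sample size condition $M_\lambda\le1$ in Theorem 4.1 of \cite{KT}.
\end{rmk}

\begin{rmk}
The reason for the logarithmic gap in Theorem \ref{thm:pe} is as follows. Sort the margins increasingly. A vector attaining $\Gamma_S$ satisfies $je^{-m_j^2}\le\Gamma_S$. Conversely, suppose that $d$ is a positive integer and that some $w\in K^*$ with zero margins on $S$ satisfies
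\[
\|w\|_2^2\le d,\qquad m_j^2\ge\log(j/d)\quad\text{for all }j .
\]
Then $\Gamma_S\le Q(\sqrt2w)\le4d$. So this increasing profile of margins characterizes $\Gamma_S$. A hard margin argument instead requires $m_j^2\ge\log p$ of every variable outside $S$.
\end{rmk}

\begin{proof}[\bfseries\upshape Proof of Theorem \ref{thm:pe}]
For the lower bound we may assume $5\Gamma_S\le N$. If $\delta_{S^c}\succeq0$, then $\beta^*+\theta\delta\succeq0$ for small $\theta>0$. Lemma \ref{lem:upper}(c), with $w$ attaining $\Gamma_S$, gives $\|\delta\|_1\le C\sqrt{\Gamma_S}\,\|f_\delta\|$. Hence $\tau_S^{-2}\le C\Gamma_S$.

For the upper bound we may assume $\tau_S>0$. Testing with one column, or with random signs on $S$, shows that $\max\{s,1\}\le\tau_S^{-2}$. If $S^c$ is empty, take $w=0$. Otherwise let $g_0$ be the shortest vector in $\{Ab:b_{S^c}\succeq0,\ \|b_{S^c}\|_1=1\}$, so that $\|g_0\|_2\ge\tau_S$. By optimality, $g_0^\top a_j=0$ on $S$ and $g_0^\top a_j\ge\|g_0\|_2^2$ outside $S$. Thus $w=\sqrt{\log p}\,g_0/\|g_0\|_2^2$ satisfies $Q(w)\le\tau_S^{-2}\log p+s+1$.

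Finally, let $\delta_{S^c}\succeq0$. The triangle inequality gives $\tau\|\delta_{S^c}\|_1\le\|f_\delta\|+\|\delta_S\|_1$. Note that $\tau\le1$ and $\phi_*^2\le s$. If $\|\delta_S\|_1\le\|f_\delta\|$, then $\|\delta\|_1\le3\|f_\delta\|/\tau$. Otherwise $\|\delta_{S^c}\|_1\le2\|\delta_S\|_1/\tau$, and the compatibility condition applies. In both cases $\|\delta\|_1\le3\sqrt s\,\|f_\delta\|/(\tau\phi_*)$.
\end{proof}

\section{Explicit designs}\label{sec:designs}

\subsection{One-factor designs}

Let $o_0,\dots,o_p$ be orthonormal vectors in $\R^n$. Consider
\[
a_j=r_jo_0+\sqrt{1-r_j^2}\,o_j,\qquad 0\le r_j\le1/\sqrt2 .
\]
Assumption \ref{as:se} holds with $\phi^2=1/2$ and the largest permitted $N$. Put $b_j=\sqrt n\,\beta_j^*$. We claim that
\begin{equation}\label{eq:factor}
\Gamma\asymp\min_{t\ge0}\Big\{t^2+\sum_jtr_j\min\{tr_j,b_j\}+\sum_je^{-t^2r_j^2}\Big\},
\end{equation}
and that the same formula holds for $\Gamma_S$ if we set $b_j=\infty$ on $S$.

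To see this, write $w=to_0+\sum_jy_jo_j$ and $x_j=t_+r_j$. Variable $j$ contributes $y_j^2+b_jm_j+e^{-m_j^2}$ to $Q(w)$. For the upper bound take $t\ge0$. Choose $y_j=0$ if $x_j>b_j$, and choose $y_j$ so that $m_j=0$ otherwise. In the latter case the contribution is at most $2x_j^2+1\le3(x_j^2+e^{-x_j^2})$.

For the lower bound, note that $y_j^2\ge(m_j-x_j)^2$. For $m,x,b\ge0$ we have
\[
(m-x)^2+bm\ge\tfrac14x\min\{x,b\},\qquad (m-x)^2+e^{-m^2}\ge\tfrac12e^{-2x^2}.
\]
So $Q(w)$ is at least $1/16$ times the expression in \eqref{eq:factor} evaluated at $\sqrt2\,t_+$.

In the next two examples $n$ is a large power of two and $p=n-1$. The $o_j$ are the normalized columns of a Hadamard matrix, so Assumption \ref{as:bdd} holds with $K_X=\sqrt2$. In both examples $\Gamma\le Cn^{1/3}\log n$, so \eqref{eq:range} holds.

\begin{example}[Equal correlations]\label{ex:equi}
Let $r_j=r$ for all $j$, with $s+r^{-2}\le n^{1/3}$, and let $\beta_j^*\ge\sqrt{\log p/n}$ on $S$. The positive eigenvalue constant satisfies $\tau^2=r^2+(1-r^2)/p\asymp r^2$.

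For an upper bound in \eqref{eq:factor}, take $t^2r^2=\log p$. For a lower bound, observe that either $t^2r^2\ge(\log p)/4$ or the last sum is at least $p^{3/4}$. We obtain $\Gamma\asymp\Gamma_S\asymp(s+\tau^{-2})\log p$. Hence, with probability tending to one,
\[
\cE(\hat f)\asymp\frac{(s+\tau^{-2})\log p}{n}.
\]
The rate $s\log p/n$ therefore persists down to $\tau^2\asymp1/s$, and no further. At that point the factor $\tau^{-4}$ in \eqref{eq:KT} is of order $s^2$.

In model (Q), the expected number of selected variables is of order $(s+\tau^{-2})\log p$. Even for constant $\tau$, it exceeds $s$ by a factor of order $\log p$.
\end{example}

\begin{example}[The same margin with different risks]
Let $\beta^*=0$. Let $k$ and $l$ be positive integers with $2\log p\le k\le n^{1/3}$ and $kl\le p$. Take $r_j=k^{-1/2}$ for $j\le kl$ and $r_j=2^{-1/2}$ otherwise. All entries of the Gram matrix are at least $1/k$. Testing with equal weights on the first $kl$ variables then shows that $1/k\le\tau_\emptyset^2\le2/k$, whatever $l$ is.

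We have $t^2+kl\,e^{-t^2/k}\ge k\log(el)$ for all $t$. At $t^2=k\log(el)$, the remaining variables contribute at most $pe^{-k/2}\le1$ to \eqref{eq:factor}. So $\Gamma\asymp k\log(el)$ and, with probability tending to one,
\[
\cE(\hat f)\asymp\frac{\log(el)}{n\tau_\emptyset^2}.
\]
As $l$ runs from $1$ to $p/k$, every order between the two bounds of Theorem \ref{thm:pe} occurs. The values of $n,p,s,\phi,K_X$ and the order of $\tau_\emptyset$ stay fixed. Thus these quantities do not determine the order of the risk.
\end{example}

\subsection{A rare factor}\label{sec:rare}

We finally show that $\sqrt n$ in \eqref{eq:range} cannot be replaced by $\omega_n\sqrt n$ for any $\omega_n\to\infty$. Consider model (L) with $\beta^*=0$. Let $n'$ be a large power of four, $k=\sqrt{n'}/64$ and $n=n'+k$. Let $p=l\sqrt{n'}$, where the integer $l\le\sqrt{n'}$ tends to infinity.

Every $\psi_j$ equals $1$ on the first $k$ observations. On the others, the $\psi_j$ are distinct columns of a Hadamard matrix of order $n'$. This is a one-factor design with $K_X=1$ and $r_j^2=k/n$. By \eqref{eq:factor}, $\Gamma\le C\sqrt n\log l$.

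Take $\beta_j=1_{\{o_j^\top\xi<0\}}/(8\sqrt{n'})$. Use the Lipschitz property of the loss on the first $k$ observations, and $B_i(a)\le a^2/2$ on the others. This gives
\[
\Delta\ge-\cL(f_\beta)\ge\frac18\sum_{j=1}^p(-o_j^\top\xi)_+-\frac p{128}-\frac p{512}.
\]
By the central limit theorem, the common mean of the summands tends to $1/\sqrt{8\pi}>1/6$. The sum is a convex $\sqrt p$-Lipschitz function of $\xi$, so its variance is $O(p)$ by (T1). Hence, with probability tending to one, $\Delta\ge p/100$ and
\[
\Delta/\Gamma\ge c\,l/\log l\to\infty .
\]
If $l$ grows slowly enough, then $\Gamma=o(\min\{N,\omega_n\sqrt n\})$. The bound $\Delta\le C\Gamma$ therefore fails in the enlarged range.

\section{Conclusion}

On bounded designs satisfying a sparse eigenvalue condition, and in the range \eqref{eq:range}, one deterministic index describes sign constrained logistic and quantile regressions up to constant factors. It gives the amount of overfitting at every signal, and the excess risk when the non-zero coefficients are at least $\sqrt{\Gamma/n}$. For such signals, the risk bound of \cite{KT} can thus be improved to the order $\Gamma/n$ on each of these designs, and no further on any of them. For quantile regression with $p\ge\sqrt n$, the index also gives the expected model size.

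Three questions are not settled here. For weaker signals, the excess risk is located only between the orders $\Gamma^2/(n\Gamma_S)$ and $\Gamma/n$. The two bounds on the $\ell_1$-error differ by a factor $\sqrt{\log p}$. Finally, the proof of Theorem \ref{thm:support} uses continuous responses, and it does not give the model size for logistic regression.

\end{document}
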